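# A SHORT PROOF OF THE PARVARESH–HASSIBI THRESHOLD FOR BLOCK SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parvaresh and Hassibi stated that a random signal of dimension $N$, with $s$ nonzero blocks of size $d$, can almost surely be recovered from $M=\delta N$ Reed–Solomon syndromes by the Coppersmith–Sudan algorithm when $sd/N<1-(1-\delta)^{d/(d+1)}-o(1)$. We give a short proof, whose main step is to interpolate through all received points but one. It holds for every support and every joint density of the nonzero entries, in exact arithmetic. With multiplicity $p$ the $o(1)$ term is $d/p$, and for fixed $d$ and $p$ the cost is $O(N^3)$. The algorithm leaves a degree and a kernel vector to be chosen, and we show that some choices fail. Our proof specifies both. A separate argument shows that, for large $N$ and a suitable degree, every nonzero kernel vector works, with $o(1)$ term $(d+2)/p$.

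***Index Terms*—** Compressed sensing, block sparse signals, interleaved Reed–Solomon codes, polynomial interpolation.

## 1. INTRODUCTION

Take a signal $x\in\mathbb C^N$ made of $n$ blocks of size $d$, of which $s$ are nonzero, and put $S=sd$. We observe $y=\Phi x\in\mathbb C^M$, where $M=\delta N$. If $\Phi$ computes the syndrome of a Reed–Solomon code, then finding $x$ is a decoding problem in which $x$ is the error.

How large can $S$ be when the nonzero entries are random? Theorem 1 of Parvaresh and Hassibi [11] states that the decoder of Coppersmith and Sudan [5] almost surely succeeds up to

$$S^*=M\,\frac{1-(1-\delta)^{d/(d+1)}}{\delta},$$

apart from an $o(1)$ term. Their paper outlines an argument using Gröbner bases. It defers the proofs to a manuscript in preparation, of which we know no published version.

What has been proved elsewhere? At rate $R=1-\delta$, the threshold corresponds to a fraction $1-R^{d/(d+1)}$ of random errors in an interleaved code. The analysis in [5] reaches $1-R-R^{d/(d+1)}$, and the decoder of [1] reaches $\frac d{d+1}(1-R)$. For general $d$, the radius $1-R^{d/(d+1)}$ appears in [4, 12, 13], supported by experiments or an unproved hypothesis; see the account in [2]. Recent list decoders reach capacity over finite fields $\mathbb F_q$ of large characteristic [3, 8, 9]. They interpolate with hidden derivatives and solve a differential equation, in time $q^C$ with $C$ depending on the rate and the gap to capacity. We use none of these results.

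### 1.1. Contributions

The Coppersmith–Sudan matrix has a block of columns for each position: one column of values and many columns of derivatives. The plan in [11] is to show that no column of an erroneous block occurs in any linear dependency. We observe that it is enough to test the column of values, and that a single interpolating polynomial decides this test (Lemma 3). Sections 2–4 give the complete proof, using only linear algebra and the counting of monomials and roots.

The test tells the algorithm which kernel vector to take, a choice left open in [11]. Some rule is needed: Section 5 gives an example that meets the parameter conditions of [11] and has a kernel vector that makes the algorithm fail. That section also proves that, for large $N$, one can instead choose the degree and leave the kernel vector arbitrary. The main proof does not depend on it.

Interpolation with multiplicities followed by root counting is due to Guruswami and Sudan [7], and its multivariate form appears in [5, 12]. The use of random errors to keep erroneous columns out of dependencies comes from [5]. Locating random errors by one linear test per position has a precedent for Reed–Muller codes [14]. We have not seen the test of Lemma 3 applied to the present problem.

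## 2. THE MEASUREMENT MATRIX

Write $N=nd$, $M=(n-k)d$ and $x=(x_0,\dots,x_{n-1})$ with $x_i\in\mathbb C^d$. Let $E$ be the set of nonzero blocks, $I$ its complement, and $t=|I|=n-s$. Put

$$\kappa=k-1,\qquad \tau=(k^dn)^{1/(d+1)}=n(1-\delta)^{d/(d+1)}.$$

Then $k\le\tau\le n$ and $S^*-S=d(t-\tau)$. We assume $2\le k<n$. (For $k=0$ the matrix below is invertible. For $k=1$ and $t>\tau$, the polynomial $f$ of Lemma 1 is constant and is almost surely the only repeated value among the $r_i$.)

The support $E$ is arbitrary. *Almost surely* will mean outside the zero set of a nonzero polynomial in the $sd$ entries of $(x_i)_{i\in E}$. Such a zero set has probability zero under every distribution with a density.

**Definition 1** *Let $\omega_0,\dots,\omega_{n-1}$ be the $n$-th roots of unity. The syndrome measurement $y=\Phi x$ consists of the vectors*

$$y_j=\frac1{\sqrt n}\sum_{i=0}^{n-1}\omega_i^{-j}x_i\in\mathbb C^d,\qquad k\le j<n .$$

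This is the matrix of [11], applied to each of the $d$ coordinates of the blocks.

**Lemma 1** *The vector $r=\Phi^\dagger y$ satisfies $r_i=f(\omega_i)+x_i$ for some $f\in\mathbb C[X]^d$ of degree less than $k$.*

*Proof.* The rows of $\Phi$ are orthonormal, so $\Phi(r-x)=0$. By Fourier inversion, $r-x$ involves only the frequencies $0,\dots,k-1$. ∎

## 3. RECOVERY FROM THE MEASUREMENTS

The point $P_i=(\omega_i,r_i)\in\mathbb C^{d+1}$ lies on the curve $Y=f(X)$ exactly when $i\in I$. To recover $x$ it suffices to find $k$ such points.

**Notations and definitions.** Let $\mathbb N=\{0,1,\dots\}$ and $Y=(Y_1,\dots,Y_d)$, and write $|e|$ for the sum of the entries of $e$. Let $\mathcal M_\Delta$ be the set of monomials $X^aY^e$ of weighted degree $a+\kappa|e|\le\Delta$, and let $V_\Delta$ be their span. Put

$$\mathcal S_p=\{u\in\mathbb N^{d+1}:|u|<p\},\qquad |\mathcal S_p|=\frac{p(p+1)\cdots(p+d)}{(d+1)!}.$$

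A polynomial $Q$ *vanishes to order $p$* at $P$ if $\partial^uQ(P)=0$ for all $u\in\mathcal S_p$.

Let $\mathbf A$ be the matrix with rows indexed by $\mu\in\mathcal M_\Delta$, columns indexed by $(i,u)$ with $0\le i<n$ and $u\in\mathcal S_p$, and entries $\partial^u\mu(P_i)$. Column $(i,u)$ represents the functional $Q\mapsto\partial^uQ(P_i)$ on $V_\Delta$. The columns with a given $i$ form *block $i$*.

> **Algorithm 1** (Coppersmith–Sudan)
>
> **Input:** $r$, $k$, a multiplicity $p$ and a degree $\Delta$.
>
> **Step 1:** Choose $\mathbf b\ne0$ with $\mathbf A\mathbf b=0$.
>
> **Step 2:** Let $J$ be the set of blocks on which $\mathbf b$ is nonzero. Find $\hat f\in\mathbb C[X]^d$ of degree less than $k$ with $\hat f(\omega_i)=r_i$ for all $i\in J$.
>
> **Output:** $(r_i-\hat f(\omega_i))_i$, or FAIL if either step is impossible.

**Definition 2** *Block $i$ is* predictable *if column $(i,0)$ is a linear combination of columns of the other blocks.*

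Our rule for Step 1 is to take any nonzero kernel vector supported on the predictable blocks.

## 4. ANALYSIS OF THE ALGORITHM

The substitution $Q\mapsto Q(X,Y+f(X))$ is an automorphism of $V_\Delta$. It turns values at $(\omega_i,r_i)$ into values at $(\omega_i,x_i)$. By the chain rule it acts invertibly on the derivatives of order less than $p$ at each point. It therefore changes neither the predictable blocks nor the sets $J$ that kernel vectors can have. In studying these we may, and do, assume

$$P_i=(\omega_i,x_i).$$

**Lemma 2** *Let $\Delta\ge p\kappa$ and $J\subseteq I$. The columns of the blocks in $J$ are dependent if and only if $p|J|>\Delta+1$. Consequently, Algorithm 1 returns $x$ whenever $\mathbf b$ is supported on $I$.*

*Proof.* For $i\in J$ we have $P_i=(\omega_i,0)$, so these columns split into submatrices with disjoint rows, one for each $Y$-exponent $e$ with $|e|<p$. The submatrix for $e$ expresses $|J|(p-|e|)$ Hermite interpolation conditions on a polynomial in $X$ with $\Delta+1-\kappa|e|$ coefficients. Its columns are independent exactly when

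$$|J|(p-|e|)+\kappa|e|\le\Delta+1 .$$

Since $p\kappa\le\Delta$, this holds for every such $e$ if and only if it holds for $e=0$.

Thus a dependency supported on $I$ has $|J|>\kappa$, and Step 2 finds $\hat f=f$. ∎

**Lemma 3** *Suppose that $\Delta<p(t-1)$ and $|\mathcal M_\Delta|>(n-1)|\mathcal S_p|$. Almost surely, the predictable blocks are exactly those in $I$.*

*Proof.* By linear duality, block $i$ is predictable if and only if $Q(P_i)=0$ for every $Q\in V_\Delta$ that vanishes to order $p$ at all $P_j$ with $j\ne i$.

Let $i\in I$. For any such $Q$, the polynomial $Q(X,0)$ has degree at most $\Delta$ and at least $p(t-1)$ roots, counted with multiplicity. Hence it is zero, and $Q(P_i)=0$.

Let $i\in E$, and regard the entries of the other nonzero blocks as indeterminates. Vanishing to order $p$ at the other points imposes $(n-1)|\mathcal S_p|<|\mathcal M_\Delta|$ linear conditions, none of which involves $x_i$. Take a nonzero solution $Q$ of least degree in $X$ and clear denominators, so that its coefficients are polynomials in those indeterminates. It is not divisible by $X-\omega_i$, because the quotient would also be a solution. So $Q(\omega_i,Y)\neq0$, and $Q(\omega_i,x_i)$ is a nonzero polynomial in the entries of $x$. Outside its zero set, block $i$ is not predictable. Multiplying these polynomials over $i\in E$ finishes the proof. ∎

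**Theorem 1** *Let $d,p\ge1$ and $2\le k<n$, and suppose that*

$$S\le M\,\frac{1-(1-\delta)^{d/(d+1)}}{\delta}-\frac dp\,N. \tag{1}$$

*Run Algorithm 1 with $\Delta=\lfloor(p+d)(\tau-1)\rfloor$, taking $\mathbf b$ supported on the predictable blocks. For every support $E$, it almost surely recovers $x$ from $\Phi x$. It uses $O(p^{3d+3}N^3)$ exact arithmetic operations, with a constant depending only on $d$.*

*Proof.* Condition (1) says that $t\ge\tau+dn/p$. Since $k\le\tau\le n$,

$$p\kappa\le\Delta\le(p+d)(\tau-1)<p(t-1).$$

The unit cubes based at the exponents of $\mathcal M_\Delta$ cover the real simplex $\{(a,e)\ge0:a+\kappa|e|<\Delta+1\}$. Hölder's inequality gives $\tau\ge1+(\kappa^d(n-1))^{1/(d+1)}$. Therefore

$$|\mathcal M_\Delta|\ge\frac{(\Delta+1)^{d+1}}{(d+1)!\,\kappa^d}>(n-1)\frac{(p+d)^{d+1}}{(d+1)!}\ge(n-1)\Big(1+\frac dp\Big)|\mathcal S_p|. \tag{2}$$

By Lemma 3 the predictable blocks are almost surely those in $I$. Since $pt>\Delta+1$, Lemma 2 shows that they support a nonzero kernel vector, and that every such vector yields $x$.

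The matrix $\mathbf A$ has $O(p^{d+1}n)$ columns. It has at most $(\Delta+1)(\Delta/\kappa+1)^d=O(p^{d+1}n)$ rows, because $\tau^{d+1}=k^dn$. One Gaussian elimination gives a basis of its kernel. Block $i$ is predictable exactly when some kernel vector restricts, on that block, to the unit vector at $(i,0)$. This is a system of only $|\mathcal S_p|$ equations for each $i$. A second elimination gives $\mathbf b$, and interpolation gives $\hat f$. All these steps fit the stated bound. ∎

**Remark.** This is Theorem 1 of [11] with its $o(1)$ term made explicit. A loss of $\varepsilon$ in $S/N$ needs only the constant multiplicity $p=\lceil d/\varepsilon\rceil$, and then the cost is $O(N^3)$. If $p$ may grow with $N$, every $S<S^*$ is covered by taking $p\ge dN/(S^*-S)$. For $p<n$, inequality (2) also gives the condition $|\mathcal M_\Delta|\ge n|\mathcal S_p|$ that [11] imposes on $\Delta$.

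## 5. ROBUSTNESS TO THE CHOICE OF KERNEL VECTOR

Can the rule for $\mathbf b$ be dropped? That depends on $\Delta$. We use the following description of a block. If all coordinates of $P_i$ are nonzero, the linear combinations of the derivatives in block $i$ correspond bijectively to the functionals

$$X^aY^e\mapsto q(a,e)\,\omega_i^ax_i^e,\qquad \deg q<p. \tag{3}$$

Indeed, differentiating a monomial produces falling factorials in $(a,e)$, and these form a basis for the polynomials $q$.

**Example.** Let $d=s=1$, $t=5v$, $\kappa=3v$ and $\Delta=4pv$, with $p\ge16$ fixed and $v$ large. Then $t>\Delta/p$, and the volume bound in (2) gives $|\mathcal M_{\Delta-2p-1}|>n|\mathcal S_p|$. These are the hypotheses of parts (i) and (iii) of [11, Lemma 3].

A polynomial in $V_\Delta$ that vanishes to order $p$ at the points of $I$ can involve $Y^e$ only for $p/2\le e\le4p/3$. There are fewer than $p$ such integers, so some nonzero $q(e)$ of degree less than $p$ vanishes on all of them. The functional (3) at the erroneous point is then a combination of the columns of $I$. The resulting kernel vector involves the erroneous block, and with it Algorithm 1 cannot return $x$. So part (iii) of that lemma needs a further restriction on $\Delta$.

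We now show that $\Delta=pt-2$ is a good choice. Write $F(D)=\binom{D+d}d$. The first step of the next proof is a classical double count for Hilbert functions; see [10] for related inequalities.

**Lemma 4** *Let $B\subseteq\mathbb N^d$ and $\ell\ge p$. Over a field of characteristic zero, let $h$ be the dimension of the space of polynomials $q(a,e)$ of degree less than $p$ that vanish on $\mathbb N\times B$. Then*

$$\sum_{e\notin B,\ |e|\le\ell}\Big(\min(p,|e|)-\frac{p|e|}\ell\Big)\ \ge\ h\Big(\frac{F(\ell)}{F(p)}-1\Big).$$

*Proof.* Let $h_D$ be the corresponding dimension for degree less than $D$. Homogenize these polynomials to forms of degree $D-1$ in $d+2$ variables, and fix a monomial order. The forms have $h_D$ distinct leading monomials. If $\mu$ is one of them and $z$ is a variable, then $z\mu$ is a leading monomial for $D+1$.

Give the pair $(\mu,z\mu)$ a weight equal to the exponent of $z$ in $z\mu$. Each $\mu$ sends total weight $D+d+1$, and each monomial of degree $D$ receives at most $D$. So $(D+d+1)h_D\le Dh_{D+1}$, which says that $h_D/|\mathcal S_D|$ is nondecreasing.

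For $1\le j\le d$, the set $\{(a,e)\in\mathbb N^{d+1}:a<e_j,\ |e|\le D\}$ becomes $\mathcal S_D$ on replacing $e_j$ by $e_j-1-a$. By Newton interpolation, a polynomial of degree less than $D$ is determined by its values on this set. Hence $h_D\le\sum_{e\notin B,\,|e|\le D}e_j$. Summing over $j$ gives, for $D\ge p$,

$$\sum_{e\notin B,\ |e|\le D}|e|\ \ge\ d\,h\,\frac{|\mathcal S_D|}{|\mathcal S_p|}.$$

Multiply by $p/(D(D+1))$, which turns the right side into $h\,(F(D+1)-F(D))/F(p)$. Summed over $p\le D<\ell$, both sides telescope to the claim. ∎

**Theorem 2** *Fix $d,p\ge1$ and $\delta\in(0,1)$. Let $n$ be sufficiently large in terms of these, and suppose that $S\le S^*-(d+2)N/p$. For every support $E$, almost surely, Algorithm 1 with $\Delta=pt-2$ returns $x$ for every nonzero kernel vector $\mathbf b$, and $pt-2$ is the largest degree at which such a vector exists.*

*Proof.* The hypothesis says that $t\ge\tau+(d+2)n/p$, which forces $p>2$. Define the constants

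$$\theta=(n/k)^{1/(d+1)},\qquad \ell=\lceil(p+d)\theta\rceil,\qquad g=(2F(\ell)+1)p,$$

and assume $n\ge\ell g$. Since $k\theta=\tau$ and $\tau\theta^d=n$,

$$\ell(\kappa+g)\le p\tau+(d+2)n\le pt,\qquad t\,\frac{F(\ell)}{F(p)}>\tau\theta^d=n. \tag{4}$$

It suffices to show that, almost surely, no dependency at degree $pt-2$ involves a block of $E$. The same then holds at all larger degrees, and Lemma 2 gives both assertions. We may assume $E\ne\emptyset$.

Regard the entries of $(x_i)_{i\in E}$ as indeterminates and work over their rational function field $\mathbb K$. Define three spaces:

- $Z_D$ consists of the polynomials of weighted degree at most $D$ and $Y$-degree at most $\ell$ that vanish to order $p$ at the points of $I$.
- $W_D\subseteq Z_D$ consists of those that also vanish to order $p$ at the points of $E$.
- $W_D^i$, for $i\in E$, is defined like $W_D$ but with no condition at $P_i$.

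*A stable span.* This step is in the spirit of the gap arguments of [6]. The $\mathbb K(X)$-span of $W_D$ grows with $D$ and has dimension at most $F(\ell)$. So two consecutive degrees among $pt-2pj$, $0\le j\le F(\ell)+1$, give the same span $U$. Call them $D-p$ and $D+p$, so that $pt-g\le D\le pt-p$. For $i\in E$,

$$W_{D-p}\subseteq W^i_{D-p}\subseteq W^i_D,\qquad (X-\omega_i)^pW_D^i\subseteq W_{D+p}.$$

Hence $W^i_{D-p}$ and $W^i_D$ also span $U$.

The equations of $W_D^i$ do not involve $x_i$, so neither does the reduced echelon basis of $U$ with respect to the monomials $Y^e$. This holds for every $i\in E$, so that basis has coefficients in $\mathbb C(X)$. Now scale $Y$ and all the $x_i$ coordinatewise by the same $\lambda\in(\mathbb C^*)^d$. This preserves $U$, so it sends each echelon basis vector to a multiple of itself. As $\lambda$ is arbitrary, each basis vector is a monomial. Thus $U$ is spanned by $\{Y^e:e\in B\}$ for some set $B$. Let $h$ be as in Lemma 4.

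*The rank of one block.* Fix $i\in E$. By (3), the derivatives in block $i$ have rank $|\mathcal S_p|-h$ on $U\cap\mathbb K[X,Y]$. We claim that they have the same rank on its subspace $W_D^i$.

Choose a basis $(Q_\nu)$ of $U$ inside $W^i_{D-p}$ whose determinant, with respect to $(Y^e)_{e\in B}$, has least degree. Suppose that the determinant vanished at $\omega_i$. Then a nontrivial $\mathbb K$-combination of the $Q_\nu$ would be divisible by $X-\omega_i$. The quotient would lie in $W^i_{D-p}$ and could replace one of the $Q_\nu$, lowering the degree of the determinant.

So the determinant is invertible modulo $(X-\omega_i)^p$. Every polynomial in $U$ is therefore congruent modulo $(X-\omega_i)^p$ to some $\sum c_\nu(X)Q_\nu$ with $\deg c_\nu<p$. This sum lies in $W^i_D$, which proves the claim.

*The count.* Let $T:Z_D\to\mathbb K^{s|\mathcal S_p|}$ record the derivatives of order less than $p$ at the points of $E$. The images $T(W^i_D)$ lie in different blocks, so $T(Z_D\cap U)$ has codimension at most $sh$. Since $\ker T=W_D\subseteq U$,

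$$\dim Z_D-\dim(Z_D\cap U)\le sh. \tag{5}$$

Vanishing to order $p$ at the points of $I$ means that the coefficient of $Y^e$ is divisible by $\prod_{i\in I}(X-\omega_i)^{p-\min(p,|e|)}$. So $Z_D$ is a direct sum over $|e|\le\ell$, and the summand for $e$ has dimension

$$\max\big(0,\ t\min(p,|e|)-\kappa|e|-(pt-D-1)\big)\ \ge\ t\Big(\min(p,|e|)-\frac{p|e|}\ell\Big).$$

This inequality is trivial for $e=0$. For $e\ne0$ it follows from $pt-D\le g\le g|e|$ and (4). Summing over $e\notin B$ and applying (5) and Lemma 4, we get

$$sh\ge h\Big(t\,\frac{F(\ell)}{F(p)}-t\Big).$$

By (4) the bracket exceeds $s$. Hence $h=0$ and $T$ is onto.

The space $Z_D$ has a basis in $\mathbb C[X,Y]$. In that basis some minor of $T$ of order $s|\mathcal S_p|$ is a nonzero polynomial in $x$. Outside its zero set, a polynomial in $V_{pt-2}$ can take arbitrary derivatives of order less than $p$ at the points of $E$ while vanishing to order $p$ at those of $I$. No dependency can then involve a block of $E$. ∎

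**Remark.** The decoder of Theorem 2 need not know $t$. It inserts the rows of $\mathbf A$ in order of weighted degree and uses the last degree at which the kernel is nonzero. For fixed $d$, $p$ and $\delta$ there are $O(n)$ rows of weighted degree below $pn$, so the cost is again $O(N^3)$.
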